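# A Rotating Phase Dither for 1-bit Compressive Radar: Uniform Guarantees and Lower Bounds for All Phase Dithers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of $s$-sparse scenes in $\mathbb C^N$ from $m$ noiseless 1-bit measurements with multiplicative phase dithering. Feuillen, Vandendorpe and Jacques bounded the error of Projected Back-Projection, for one fixed scene, by a Phase-Only term plus a discrepancy of order $m^{-1/2}$. We first make their guarantee hold for all sparse scenes at once, with the same dither and matrices. We then introduce a rotating dither for Frequency Modulated Continuous Wave (FMCW) radars observing a static scene over several chirps. For $m\ge N$, it lowers the uniform discrepancy to $\mathcal O(\sqrt{sN\log(em/s)}/m)$. Next, we prove lower bounds for every phase dither. For $n$ distinct Fourier rows with the restricted isometry property, $N^\gamma\le s\le N^{1-\gamma}$ and $m\le N^{1/\gamma}$, the smallest uniform discrepancy is $\sqrt{sn\log N}/m$, up to constants depending only on $\gamma>0$. Finally, for complete chirps, the best single-tone dither has a discrepancy of exact order $N/m$. The Phase-Only term remains in the error bound.

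## I. Introduction

A radar that keeps one bit per channel and per sample needs only comparators. In exchange, its quantizer strongly distorts the signal. Dithering modifies the signal before quantization so that this distortion averages out in the reconstruction. This paper asks how fast it can average out when the dither acts only on the phase.

**Additive Dithering.** Xu and Jacques [2] studied uniform quantizers with an independent additive dither. For matrices with the Restricted Isometry Property (RIP), they showed that Projected Back-Projection (PBP) estimates all bounded sparse signals at the rate $m^{-1/2}$, up to logarithms. A 1-bit version of this scheme must know the dynamic range of the signal.

**Other 1-bit Guarantees.** For Gaussian matrices, Abdalla, Balan and Chen [3] obtained a uniform $m^{-1/2}$ rate from signs with no additional logarithm. Consistency-based decoders reach nearly $m^{-1}$ for such matrices [4], [5]. Noise shaping gives faster rates for structured matrices [6], but it requires feedback in the quantizer.

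**Phase Dithering.** Feuillen, Vandendorpe and Jacques [1] multiply each sample by an independent random phase, which requires no knowledge of the amplitudes. The quantized sample is then an unbiased estimate of the Phase-Only (PO) measurement studied in [7], [8]. Their Theorem 1 bounds the PBP error by twice a PO error plus a discrepancy $\epsilon=\mathcal O(m^{-1/2})$. This is the closest earlier result, and the one we improve.

**Limits of the Existing Guarantee.** The bound of [1] concerns a scene fixed before the dither is drawn. It does not say whether another dither could do better. It also does not cover the single-tone dither that [1] proposes for hardware and supports by experiments.

**Structured Dithers.** Spreading thresholds evenly over redundant samples is a known idea. It appears in oversampled 1-bit conversion [9], [10], phase-quantized communication [11] and distributed mean estimation [12]. Bilyk and Lacey [13] connected 1-bit sensing to geometric discrepancy. In radar, [14] uses single-frequency thresholds and [15] analyses the harmonics created by the quantizer. We borrow the even spreading, and determine how much it can gain uniformly over sparse scenes.

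**Contributions.** All our results assume noiseless measurements of a static scene.

First, we prove a guarantee for any matrix that holds for all sparse scenes simultaneously (Thms. 1 and 2). With the dither and RIP assumption of [1], it gives $\epsilon=\mathcal O(\sqrt{s\log(eN/s)/m})$. With the rotating dither and the FMCW model with $m\ge N$, it gives $\epsilon=\mathcal O(\sqrt{sN\log(em/s)}/m)$. The quantizer and the decoder are unchanged.

Second, for Fourier rows with the RIP, no phase dither can lower the uniform discrepancy by more than the square root of a logarithm (Thm. 3). When $N^\gamma\le s\le N^{1-\gamma}$ and $m\le N^{1/\gamma}$, none can lower it by more than a factor depending on $\gamma$ (Cor. 1). This lower bound is the main technical step.

Third, for complete chirps, we show that the best single tone has a discrepancy of order $N/m$ (Thm. 4).

**Structure.** Secs. II and III fix the notations and the model. Sec. IV defines the dither, and Sec. V relates it to PO acquisition. Sec. VI states the reconstruction guarantee and Sec. VII the lower bounds. Sec. VIII concludes. The proofs are in the appendices.

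## II. Notations

Vectors and matrices are bold, $\boldsymbol\delta_k$ is a canonical basis vector, $[n]=\{1,\dots,n\}$, and $\{t\}$ is the fractional part of $t$. The set of $s$-sparse vectors of $\mathbb C^N$ is $\Sigma_s$, and $1\le s\le N/2$ throughout. We write

$$\|\boldsymbol v\|_{(2s)}=\max_{|\mathcal T|\le 2s}\|\boldsymbol v_{\mathcal T}\|_2,\qquad \|\boldsymbol A\|_{[2s]}=\max_{\boldsymbol u\in\Sigma_{2s},\,\|\boldsymbol u\|_2=1}\|\boldsymbol{Au}\|_2 .$$

If $\boldsymbol A$ has $n$ rows and $\boldsymbol A/\sqrt n$ has the RIP of order $2s$ with a constant below one, then $\|\boldsymbol A\|_{[2s]}^2\le 2n$. This is the only consequence of the RIP that we use.

We set $\operatorname{sign}_{\mathbb C}(w)=w/|w|$ and $\operatorname{sign}_{\mathbb C}(0)=0$. Integrals and $L^p$ norms on the circle use the uniform probability measure. The symbols $C,c$ denote positive universal constants that may change between occurrences.

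## III. FMCW Radar Signal Model

We use the model of [1]. One demodulated chirp yields $\boldsymbol{Fx}$, where $\boldsymbol x\in\Sigma_s$ is the range profile and $F_{jk}=e^{-2\pi\mathrm ijk/N}$ for $0\le j,k<N$. For $m\le N$, the radar keeps $m$ samples of one chirp. For $m>N$, it records further chirps, which repeat the same rows.

More generally, let $\boldsymbol A\in\mathbb C^{n\times N}$, and form $\boldsymbol\Phi\in\mathbb C^{m\times N}$ by taking row $j$ of $\boldsymbol A$ exactly $G_j\ge1$ times. Then

$$m=\sum_jG_j,\qquad G:=\max_jG_j .$$

Every matrix has this form, with $\boldsymbol A=\boldsymbol\Phi$ and $G=1$. The FMCW model with $m\ge N$ has $\boldsymbol A=\boldsymbol F$ and $G=\lceil m/N\rceil$. We speak of *complete chirps* when $\boldsymbol A=\boldsymbol F$ and all $G_j=G$.

We call $\boldsymbol A$ *Fourier-type* if its entries have modulus one and $\boldsymbol{AA}^H=N\boldsymbol I$. Any set of distinct rows of $\boldsymbol F$ qualifies.

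## IV. Multiplicative Phase Dithering

### A. The Dithered Quantizer

The 1-bit quantizer returns the signs of the real and imaginary parts. A uniform statement needs a rule for ties, so we take half-open quadrants:

$$\mathcal Q(\rho e^{\mathrm i\theta})=\sqrt2\exp\big(\mathrm i\tfrac\pi4+\mathrm i\tfrac\pi2\lfloor 2\theta/\pi\rfloor\big)\quad(\rho>0),\qquad \mathcal Q(0)=0 .$$

A *phase dither* is any array $\boldsymbol\xi=(\xi_{j\ell})$ of unit complex numbers, where $0\le\ell<G_j$ indexes the copies of row $j$. It does not depend on the scene. As in [1], with $\odot$ the entrywise product,

$$\mathcal Q^\odot(\boldsymbol y)=\tfrac\pi4\,\mathcal Q(\boldsymbol y\odot\boldsymbol\xi)\odot\boldsymbol\xi^* .$$

For a single sample,

$$\tfrac\pi4\mathcal Q(e^{\mathrm i(\theta+\psi)})e^{-\mathrm i\psi}=e^{\mathrm i\theta}\,\omega\big(\tfrac2\pi(\theta+\psi)\big),\qquad \omega(t):=\tfrac{\pi\sqrt2}{4}e^{\mathrm i\frac\pi4(1-2\{t\})}. \tag{1}$$

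Direct integration gives $\int_0^1\omega(t)e^{-2\pi\mathrm iqt}\,\mathrm dt=1/(4q+1)$ for $q\in\mathbb Z$.

### B. The Rotating Dither

**Definition** (Rotating dither)**.** Draw $\psi_1,\dots,\psi_n$ independently and uniformly in $[0,2\pi)$, and set

$$\xi_{j\ell}=\exp\Big(\mathrm i\psi_j+\mathrm i\frac{\pi\ell}{2G_j}\Big). \tag{2}$$

For $G=1$, this is the independent dither of [1]. For complete chirps, one random pattern is reused on every chirp and advanced by $\pi/(2G)$ each time. The rotation cancels errors among the copies of a row, and the random offsets cancel errors between rows.

## V. Link to Phase-Only Acquisition

Back-projection adds up the copies of each row. We therefore define

$$P_j(w)=\tfrac\pi4\sum_\ell\mathcal Q(w\xi_{j\ell})\xi_{j\ell}^*,\qquad h_j(w)=P_j(w)-G_j\operatorname{sign}_{\mathbb C}(w).$$

For $w\neq0$, both depend only on $\theta=\angle w$, and we also write $P_j(\theta)$ and $h_j(\theta)$. The function $P_j$ is constant on each of at most $4G_j$ arcs, all of length at most $\pi/2$. By (1), its Fourier series is

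$$P_j(\theta)\sim\sum_{q\in\mathbb Z}\frac{\sum_\ell\xi_{j\ell}^{4q}}{4q+1}\,e^{\mathrm i(4q+1)\theta}. \tag{3}$$

The series of $h_j$ is the same without the term $q=0$.

**Proposition 1.** *Let $\beta_j=\pi/(4G_j)$. Every phase dither satisfies*

$$\|h_j\|_{L^2}^2\ge G_j^2\Big(\frac{\beta_j^2}{\sin^2\beta_j}-1\Big)\ge\frac{\pi^2}{48}.$$

*For the dither (2), the first inequality is an equality, and $|h_j(w)|\le1$ for all $w$ and all $\psi_j$. Moreover, $\mathbb E_{\psi_j}h_j(w)=0$.*

*Proof.* See App. E. □

With (2), the average $P_j/G_j$ is thus within $1/G_j$ of the PO measurement. It can be passed to any PO decoder that tolerates bounded noise, such as those of [7], [8] for Gaussian matrices.

Scenes with the same PO measurements produce the same bits under every phase dither, and such pairs exist for Fourier matrices [1, Sec. V]. This prevents uniform recovery of $\boldsymbol x$. It does not prevent a uniform comparison of the two acquisitions, to which we now turn.

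## VI. Reconstruction Guarantee

**Definition** (Projected Back-Projection, PBP)**.** Let

$$\boldsymbol b(\boldsymbol x)=\tfrac1m\boldsymbol\Phi^H\mathcal Q^\odot(\boldsymbol{\Phi x}),\qquad \boldsymbol b_{\rm PO}(\boldsymbol x)=\tfrac1m\boldsymbol\Phi^H\operatorname{sign}_{\mathbb C}(\boldsymbol{\Phi x}).$$

The PBP estimate is $\hat{\boldsymbol x}=\mathsf H_s(\boldsymbol b(\boldsymbol x))$, where $\mathsf H_s$ retains $s$ entries of largest modulus.

**Theorem 1** (Uniform $\ell_2$ guarantee for PBP)**.** *Take any $\boldsymbol A$, any multiplicities $G_j$, any $t>0$, and the dither (2). With probability at least $1-e^{-t}$, every $\boldsymbol x\in\Sigma_s$ satisfies*

$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2\le\frac{1+\sqrt5}{2}\Big(\big\|\boldsymbol x-\boldsymbol b_{\rm PO}(\boldsymbol x)_{\mathcal T}\big\|_2+\epsilon\Big),$$

*where $\mathcal T=\operatorname{supp}\boldsymbol x\cup\operatorname{supp}\hat{\boldsymbol x}$ and*

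$$\epsilon=\frac{\|\boldsymbol A\|_{[2s]}}{m}\,\min\Big\{\sqrt n,\ C\sqrt{s\log(eNG/s)+t}\Big\}. \tag{4}$$

*Proof.* See App. A. □

The first term is the PO error of [1, Thm. 1]. Its factor drops from $2$ to the golden ratio by a known thresholding inequality [16], [17]. The new content is the uniformity in $\boldsymbol x$ and the size of $\epsilon$.

**Independent dither.** Let $\boldsymbol\Phi/\sqrt m$ have the RIP of order $2s$, and take $\boldsymbol A=\boldsymbol\Phi$. This is the setting of [1], and (4) gives

$$\epsilon\le C\sqrt{\frac{s\log(eN/s)+t}{m}} .$$

**Several chirps.** In the FMCW model with $m\ge N$, we have $\|\boldsymbol F\|_{[2s]}=\sqrt N$ and $NG\le2m$. Hence

$$\epsilon\le\frac1m\min\Big\{N,\ C\sqrt{N\big(s\log(em/s)+t\big)}\Big\}.$$

**Discrepancy between the two acquisitions.** Thm. 1 rests on a bound for the *uniform discrepancy*

$$D(\boldsymbol\xi):=\sup_{\boldsymbol x\in\Sigma_s}\|\boldsymbol b(\boldsymbol x)-\boldsymbol b_{\rm PO}(\boldsymbol x)\|_{(2s)}=\frac1m\sup_{\boldsymbol x\in\Sigma_s}\|\boldsymbol A^H\boldsymbol h(\boldsymbol x)\|_{(2s)},$$

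where $\boldsymbol h(\boldsymbol x)_j=h_j((\boldsymbol{Ax})_j)$. Without the supremum, this is the quantity of [1, Thm. 2].

**Theorem 2.** *Under the assumptions of Thm. 1, $D(\boldsymbol\xi)\le\epsilon$ with probability at least $1-e^{-t}$.*

*Proof.* See App. B. □

For complete chirps, $\boldsymbol b_{\rm PO}(\boldsymbol x)=\boldsymbol F^{-1}\operatorname{sign}_{\mathbb C}(\boldsymbol{Fx})$. Two scenes share this vector exactly when they have the same PO measurements. In that case, Thm. 2 is a uniform guarantee for estimating a vector that represents the scene up to its PO ambiguity.

## VII. Limits of Phase Dithering

### A. Arbitrary Dithers

The next result is deterministic, so it also applies to each realization of a random dither.

**Theorem 3** (Lower bounds)**.** *Let $\boldsymbol A$ be Fourier-type, with any multiplicities $G_j$ and any phase dither $\boldsymbol\xi$.*

*(a) One always has $D(\boldsymbol\xi)\ge\sqrt{sn}/(2m)$.*

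*(b) Assume either (i) $s\ge N^\gamma$ for some $\gamma\in(0,1)$, or (ii) $s\ge C\log^5N$ and $\min_jG_j\ge C\log^{3/2}N$. Then*

$$D(\boldsymbol\xi)\ge\frac{c'}{m}\sqrt{sn\,\min\{n,\log(eN/s)\}},$$

*where $c'>0$ depends only on $\gamma$ in case (i) and is universal in case (ii).*

*(c) For complete chirps and $s\ge2$, some unit-norm 1-sparse $\boldsymbol x$ has $\boldsymbol b_{\rm PO}(\boldsymbol x)=\boldsymbol x$ and $\|\boldsymbol x-\hat{\boldsymbol x}\|_2\ge\sqrt{sN}/(4m)$.*

*Proof.* See App. C. □

Part (c) concerns the PBP error itself. It shows that, for complete chirps, a larger factor on the PO term cannot push $\epsilon$ below the order $\sqrt{sN}/m$.

**Corollary 1** (Optimal discrepancy)**.** *Let $\boldsymbol A$ be Fourier-type with $\|\boldsymbol A\|_{[2s]}^2\le2n$. If $N^\gamma\le s\le N^{1-\gamma}$ and $m\le N^{1/\gamma}$ for some $\gamma>0$, then*

$$c_\gamma\frac{\sqrt{sn\log N}}{m}\le\inf_{\boldsymbol\xi}D(\boldsymbol\xi)\le C_\gamma\frac{\sqrt{sn\log N}}{m}.$$

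*The dither (2) satisfies the upper bound with probability at least $1-N^{-s}$.*

*Proof.* Apply Thm. 2 with $t=s\log N$. For the lower bound, a single row gives $\|\boldsymbol A\|_{[2s]}^2\ge2s$, so $n\ge s\ge\gamma\log N$. Also $\log(eN/s)\ge\gamma\log N$. Now apply Thm. 3(b). □

In this range, the independent dither of [1] is optimal when no row is repeated. It gains nothing special from repeated rows. Indeed, (1) gives $\mathbb E\|h_j\|_{L^2}^2=G_j(\pi^2/8-1)$ for that dither. For Fourier-type $\boldsymbol A$, inequality (6) of App. C then yields $\mathbb ED^2\ge(\pi^2/4-2)s/m$. The faster decay therefore requires a different dither.

### B. Single-Tone Dithers

Consider a tone of frequency $\Delta_f$, sampled with period $T_s$ on chirps repeated with period $T_p$. It gives

$$\xi_{j\ell}=\exp\big(\mathrm i\chi+2\pi\mathrm i(\alpha j+\nu\ell)\big),\qquad\alpha=\Delta_fT_s,\quad\nu=\Delta_fT_p. \tag{5}$$

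**Theorem 4** (Single tone)**.** *Consider complete chirps and the dither (5). Let $\bar D=\sup_{\boldsymbol x\in\mathbb C^N}\|\boldsymbol b(\boldsymbol x)-\boldsymbol b_{\rm PO}(\boldsymbol x)\|_2$, so that $D(\boldsymbol\xi)\le\bar D$.*

*(a) If $\nu=1/(4G)$, then $\bar D\le N/m$.*

*(b) If $\nu$ is uniformly distributed modulo one, then $\mathbb E\bar D\le CN\log^2(2G)/m$.*

*(c) For all $\alpha,\nu,\chi$, one has $D(\boldsymbol\xi)\ge N/(38m)$.*

*Proof.* See App. D. □

A well-chosen tone thus reaches the decay $m^{-1}$, but its worst-case discrepancy does not benefit from sparsity. With one chirp, that discrepancy is at least $1/38$ however large $N$ is.

## VIII. Conclusions & Discussion

The PBP guarantee of [1] holds uniformly over sparse scenes. When chirps are repeated, a rotating dither improves the decay of its discrepancy term from $m^{-1/2}$ to $m^{-1}$. Under the assumptions of Cor. 1, this dither is optimal among all phase dithers, including the logarithmic factor.

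Three limitations remain. The PO term is still present and can dominate the error. For very small $s$ or very large $G$, our upper and lower bounds for RIP Fourier rows can differ by a factor of order $\sqrt{\log(eNG/s)}$. Finally, the cancellation across chirps assumes identical chirps, so noise and target motion need a separate analysis.

## Appendix A: Proof of Theorem 1

We recall the thresholding argument of [16], [17]. Let $S=\operatorname{supp}\boldsymbol x$, let $\hat S$ be the $s$ retained indices, and let $\boldsymbol d=\boldsymbol b-\boldsymbol x$. Put $u=\|\boldsymbol d_{S\setminus\hat S}\|_2$ and $v=\|\boldsymbol d_{\hat S\setminus S}\|_2$.

Since $|S\setminus\hat S|\le|\hat S\setminus S|$, we have $\|\boldsymbol b_{S\setminus\hat S}\|_2\le\|\boldsymbol b_{\hat S\setminus S}\|_2=v$. Thus $\|\boldsymbol x_{S\setminus\hat S}\|_2\le u+v$, and

$$\|\boldsymbol x-\hat{\boldsymbol x}\|_2^2\le\|\boldsymbol d_{S\cap\hat S}\|_2^2+v^2+(u+v)^2\le\tfrac{3+\sqrt5}{2}\|\boldsymbol d_{S\cup\hat S}\|_2^2 .$$

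The last step uses the largest eigenvalue of the form $v^2+(u+v)^2$. The vector $\boldsymbol d$ vanishes on $(S\cup\hat S)\setminus\mathcal T$, and

$$\|\boldsymbol d_{\mathcal T}\|_2\le\|\boldsymbol x-\boldsymbol b_{\rm PO}(\boldsymbol x)_{\mathcal T}\|_2+D(\boldsymbol\xi).$$

Thm. 2 finishes the proof. □

## Appendix B: Proof of Theorem 2

The map $\boldsymbol x\mapsto\boldsymbol h(\boldsymbol x)$ is discontinuous, so we bound the packing numbers of its image directly. We use Dudley's random sampling argument [18].

**Lemma 1.** *Fix the offsets in (2), a probability measure $\lambda$ on $[n]$, and $\delta\in(0,2]$. Suppose that $M$ vectors $\boldsymbol h(\boldsymbol x)$, $\boldsymbol x\in\Sigma_s$, have pairwise $L^2(\lambda)$ distances greater than $\delta$. Then*

$$\log M\le Cs\log\frac{eNG}{s\delta}.$$

*Proof.* Assume $M\ge2$, and let $B=\lceil\pi/\delta\rceil$. The function $P_j$ is constant on $4G_j$ equal half-open sectors. Split each into $B$ equal half-open sectors, and treat $\{0\}$ as one more cell. Within a cell, two values of $h_j$ differ by at most $G_j\cdot\pi/(2G_jB)\le\delta/2$. Any two values differ by at most $2$.

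Say that row $j$ *separates* $\boldsymbol x$ and $\boldsymbol x'$ if $(\boldsymbol{Ax})_j$ and $(\boldsymbol{Ax}')_j$ lie in different cells. For each of our pairs, the separating rows have $\lambda$-measure at least $3\delta^2/16\ge\delta^2/6$. Draw $R=\lceil12\delta^{-2}\log M\rceil$ rows independently from $\lambda$. A given pair remains unseparated with probability at most $M^{-2}$. Hence some choice of $R$ rows separates all pairs.

Fix a support of size $s$ and identify its vectors with $\mathbb R^{2s}$. The cells of the chosen rows are determined by the signs, in $\{-,0,+\}$, of at most $H=2GBR$ real linear forms. The usual count of the faces of a hyperplane arrangement bounds the number of sign patterns by

$$\sum_{i\le2s}2^i\binom Hi\le\big(2e(1+H/(2s))\big)^{2s}.$$

There are at most $(eN/s)^s$ supports. With $z=s^{-1}\log M$, we obtain

$$z\le\log(eN/s)+2\log\big(CG\delta^{-3}(1+z)\big).$$

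The claim follows from $2\log(1+z)\le z/2+2$. □

*Proof of Thm. 2.* Prop. 1 gives $\|\boldsymbol h(\boldsymbol x)\|_2\le\sqrt n$, so $mD\le\sqrt n\,\|\boldsymbol A\|_{[2s]}$ always holds.

For the other bound, fix $\boldsymbol a\in\mathbb C^n\setminus\{\boldsymbol 0\}$ and set

$$Z_{\boldsymbol a}=\sup_{\boldsymbol x\in\Sigma_s}\Re\sum_ja_j^*\,\boldsymbol h(\boldsymbol x)_j .$$

The $j$-th summand is centred and depends only on $\psi_j$. By symmetrization, $\mathbb EZ_{\boldsymbol a}$ is at most twice the expected supremum with independent uniform signs inserted in the sum. Conditionally on the offsets, this signed process has sub-Gaussian increments for the metric $\|\boldsymbol a\|_2\|\boldsymbol h(\boldsymbol x)-\boldsymbol h(\boldsymbol x')\|_{L^2(\lambda)}$, where $\lambda_j=|a_j|^2/\|\boldsymbol a\|_2^2$. Dudley's entropy bound [19] and Lemma 1 give

$$\mathbb EZ_{\boldsymbol a}\le C\|\boldsymbol a\|_2\int_0^2\sqrt{s\log\frac{eNG}{s\delta}}\,\mathrm d\delta\le C\|\boldsymbol a\|_2\sqrt{s\log(eNG/s)} .$$

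Changing $\psi_j$ changes $Z_{\boldsymbol a}$ by at most $2|a_j|$. By the bounded differences inequality [19],

$$\mathbb P\big[Z_{\boldsymbol a}>\mathbb EZ_{\boldsymbol a}+\|\boldsymbol a\|_2\sqrt{2t'}\big]\le e^{-t'} .$$

For each support of size $2s$, take a $1/2$-net of its unit sphere with at most $5^{4s}$ points. The union $\mathcal J$ of these nets satisfies $\log|\mathcal J|\le Cs\log(eN/s)$ and

$$mD\le2\max_{\boldsymbol u\in\mathcal J}Z_{\boldsymbol{Au}},$$

with $Z_{\boldsymbol 0}=0$. Take $t'=t+\log|\mathcal J|$, apply a union bound, and use $\|\boldsymbol{Au}\|_2\le\|\boldsymbol A\|_{[2s]}$. □

## Appendix C: Proof of Theorem 3

Write $\Lambda=mD(\boldsymbol\xi)$ and $L=\log(eN/s)$.

### A. Parts (a) and (c)

Take $\boldsymbol x=e^{\mathrm i\theta}\boldsymbol\delta_k$ with $\theta$ uniform. Each $(\boldsymbol{Ax})_j$ then has a uniform phase. We have $\|\boldsymbol A^H\boldsymbol h\|_2^2=N\|\boldsymbol h\|_2^2$, and $\|\boldsymbol v\|_{(2s)}^2\ge(2s/N)\|\boldsymbol v\|_2^2$ for every $\boldsymbol v$. Averaging over $\theta$ gives

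$$\Lambda^2\ge2s\sum_j\|h_j\|_{L^2}^2. \tag{6}$$

By Prop. 1, $\Lambda^2\ge\pi^2sn/24$, which proves (a).

For complete chirps, these scenes satisfy $\boldsymbol b_{\rm PO}(\boldsymbol x)=\boldsymbol x$. For some $\theta$, the vector $\boldsymbol d=\boldsymbol b-\boldsymbol x$ has $\|\boldsymbol d\|_2^2\ge\pi^2N^2/(48m^2)$. If $\mathsf H_s$ discards index $k$, the error is at least $1$, which suffices. Otherwise, the error consists of $d_k$ and the $s-1$ largest other entries of $\boldsymbol d$. Its squared norm is then at least

$$\frac{s-1}{N}\|\boldsymbol d\|_2^2\ge\frac{\pi^2sN}{96m^2}.$$

This proves (c).

### B. A Decorrelation Lemma

For (b), we test the row errors against bounded oscillating functions, in the spirit of the discrepancy bounds of Roth [20] and Halász [21]. We choose a random sparse scene under which these test functions are almost independent.

We use two standard forms of hypercontractivity [22].

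- Let $T_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $k$ by $\rho^k$. In Gaussian space, $\|T_\rho g\|_{L^r}\le\|g\|_{L^2}$ for $r\ge2$ and $0\le\rho\le(r-1)^{-1/2}$.
- A complex linear combination $W$ of independent uniform signs satisfies

$$\|W\|_{L^b}\le\sqrt{\tfrac{b-1}{a-1}}\,\|W\|_{L^a},\qquad 2\le a\le b. \tag{7}$$

Call a function on the circle *$K$-high-pass* if its Fourier coefficients of index $|q|<K$ vanish.

**Lemma 2.** *Let $(X_j)_{j\in J}$ be a centred circular complex Gaussian vector with unit variances and correlations of modulus at most $\mu$. Assume $|J|\le r$, $r\ge2$ and $r^2\mu\le1$. If at least $l$ of the functions $g_j\in L^2$ are $K$-high-pass, then*

$$\Big|\mathbb E\prod_{j\in J}g_j(\angle X_j)\Big|\le(r^2\mu)^{Kl/2}\prod_{j\in J}\|g_j\|_{L^2}.$$

*Proof.* Put $\delta=r\mu$. The covariance matrix minus $(1-\delta)\boldsymbol I$ is diagonally dominant with diagonal $\delta$, hence positive semidefinite. We can therefore write

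$$X_j=\sqrt\delta\,V_j+\sqrt{1-\delta}\,V_j' .$$

Here all $V_j,V_j'$ are standard complex Gaussians, and the $V_j'$ are independent of each other and of $\boldsymbol V$.

View $g_j$ as a function on $\mathbb C\simeq\mathbb R^2$. Conditioning on $\boldsymbol V$, then using Hölder's inequality and hypercontractivity, bounds the left side by

$$\prod_j\|T_{\sqrt\delta}\,g_j\|_{L^r}\le\prod_j\|T_{\sqrt{r\delta}}\,g_j\|_{L^2}.$$

A monomial $w^a(w^*)^b$ has angular frequency $a-b$. A $K$-high-pass $g_j$ is thus orthogonal to all polynomials of degree below $K$, and its factor is at most $(r\delta)^{K/2}\|g_j\|_{L^2}$. Every other factor is at most $\|g_j\|_{L^2}$. □

### C. Part (b)

Let $N_0$ be a large constant, depending only on $\gamma$ in case (i) and universal in case (ii). If $N\le N_0$ or $N<4s$, then $L$ is bounded and (a) suffices. If $\sum_j\|h_j\|_{L^2}^2>nL$, then (6) suffices. We may therefore assume

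$$N>N_0,\qquad N\ge4s,\qquad\sum_j\|h_j\|_{L^2}^2\le nL. \tag{8}$$

As $n,L\le N$, this implies $\|h_j\|_{L^2}\le N$. Set

$$p=\min\{\lceil n/4\rceil,\lfloor\log_4(N/s)\rfloor\},\qquad r=4p,\qquad\mu=4\sqrt{(\log N)/s}.$$

In case (i), $r^2\mu\le N^{-\gamma/4}$, and we take $K=\lceil96/\gamma\rceil$. In case (ii), $r^2\mu\le1/4$, and we take $K=\lceil12\log_2N\rceil$. In both cases,

$$\eta:=(r^2\mu)^{K/2}\le N^{-12}.$$

**Step 1: test functions.** Let $c_0=1/(64K)$ in case (i) and $c_0=1/66$ in case (ii). We construct a set $I\subset[n]$ with $|I|\ge n/2$ and, for $j\in I$, real $K$-high-pass functions $f_j$ such that

$$|f_j|\le1,\qquad c_j:=\int f_jh_j\quad\text{has modulus }c_0. \tag{9}$$

Let $d$ be the $L^1$ distance from $\Re P_j$ to the real trigonometric polynomials of degree below $K$, and let $v$ attain it. By duality, some real $K$-high-pass $f$ with $|f|\le1$ has $\int f\,\Re P_j=d$. Since $K\ge2$, also $\Re\int fh_j=d$. It suffices to prove $d\ge c_0$, since we can then scale $f$ down.

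Write $\Delta g=g(\cdot+t)-g$. The function $\Delta P_j$ vanishes outside a set $\mathcal B$ of measure at most $2G_jt/\pi$.

*Case (i).* Take $I=[n]$ and $t=\pi/(8G_jK)$, so $\mathcal B$ has measure at most $1/(4K)$. Since $\Delta v$ has degree below $K$, we have $\|\Delta v\|_{L^\infty}\le2K\|\Delta v\|_{L^1}$. Integrating separately outside and on $\mathcal B$ gives

$$\|\Delta v\|_{L^1}\le2d+\tfrac12\|\Delta v\|_{L^1}.$$

By (3), the Fourier coefficient of index one of $\Re P_j$ is $G_j/2$. Therefore

$$4d\ge\|\Delta v\|_{L^1}\ge|e^{\mathrm it}-1|\,(G_j/2-d).$$

Here $|e^{\mathrm it}-1|\ge1/(4G_jK)$. Thus either $d>G_j/4$ or $d\ge1/(64K)$, and both imply $d\ge c_0$.

*Case (ii).* Take $I=\{j:\|h_j\|_{L^2}^2\le2L\}$, which has at least $n/2$ elements by (8). Take $t=\pi/(4G_j)$, so $\mathcal B$ has measure at most $1/2$. Outside $\mathcal B$,

$$|\Delta\Re h_j(\theta)|=G_j|\Delta\cos\theta|\ge\tfrac12|\sin(\theta+t/2)|.$$

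The integral of $|\sin|$ over a set of measure at least $1/2$ is at least $(2-\sqrt2)/\pi$. Hence $\|\Delta\Re h_j\|_{L^1}\ge1/11$.

The polynomial $\tilde v=v-G_j\cos$ is at $L^1$ distance $d$ from $\Re h_j$. Bernstein's inequality $\|\tilde v'\|_{L^1}\le K\|\tilde v\|_{L^1}$ gives

$$\tfrac1{11}\le2d+tK(\sqrt{2L}+d).$$

For $C$ large enough, hypothesis (ii) ensures $G_j\ge25K\sqrt L$. The right side is then at most $3d+1/22$, so $d\ge1/66$.

**Step 2: a random sparse scene.** Draw column indices $k_1,\dots,k_s$ independently and uniformly. For $j\ne j'$, the variables $A_{jk_i}A_{j'k_i}^*$ are centred and have modulus one. By Hoeffding's inequality, their average exceeds $\mu$ in modulus with probability at most $4e^{-s\mu^2/4}=4N^{-4}$. We can thus fix indices for which all these averages have modulus at most $\mu$.

With independent standard complex Gaussians $\zeta_i$, let

$$\boldsymbol x=s^{-1/2}\sum_{i=1}^s\zeta_i\boldsymbol\delta_{k_i}\in\Sigma_s,\qquad\theta_j=\angle(\boldsymbol{Ax})_j .$$

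Each $\theta_j$ is uniform, and Lemma 2 applies to any $r$ or fewer entries of $\boldsymbol{Ax}$.

**Step 3: almost independent signs.** Given $\boldsymbol x$, draw independent signs $\sigma_j$, $j\in I$, with conditional means $f_j(\theta_j)$. Write $\sigma_J=\prod_{j\in J}\sigma_j$, and set $c_j=0$ for $j\notin I$.

By (3), $\mathbb Eh_j(\theta_j)=0$. By (9), $\mathbb E[h_j(\theta_j)\sigma_j]=c_j$ for $j\in I$. For $J\subset I$ with $1\le|J|<r$, Lemma 2 gives $|\mathbb E\sigma_J|\le\eta^{|J|}$. If also $J\ne\{j\}$, the lemma applied to $J\cup\{j\}$ gives

$$|\mathbb E[h_j(\theta_j)\sigma_J]|\le N\eta^{|J\setminus\{j\}|}\le N\eta^{|J|/2}.$$

Let $\boldsymbol\tau$ be a vector of $n$ independent uniform signs. Let $H$ be a complex polynomial of degree below $r$ in the signs indexed by $I$, and put $\|H\|=(\mathbb E|H(\boldsymbol\tau)|^2)^{1/2}$. Its multilinear expansion has at most $N^l$ coefficients of degree $l$, each of modulus at most $\|H\|$. Summing the preceding bounds over $l\ge1$ gives

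$$|\mathbb EH(\boldsymbol\sigma)-\mathbb EH(\boldsymbol\tau)|\le2N^{-4}\|H\|, \tag{10}$$

$$\big|\mathbb E[h_j(\theta_j)H(\boldsymbol\sigma)]-c_j\,\mathbb E[\tau_jH(\boldsymbol\tau)]\big|\le2N^{-4}\|H\|\qquad(j\in[n]). \tag{11}$$

**Step 4: testing each range bin.** Let $\boldsymbol Y=\boldsymbol A^H\boldsymbol h(\boldsymbol x)$. For each column $k$, define

$$W_k(\boldsymbol\tau)=\sum_{j\in I}A_{jk}^*c_j\tau_j,\qquad M_k=\|W_k(\boldsymbol\tau)\|_{L^{2p}},$$

$$U_k=W_k/M_k,\qquad H_k=U_k^*|U_k|^{2p-2}.$$

The coefficients of $W_k$ have modulus $c_0$. Hence $\Re W_k$ or $\Im W_k$ has at least $n'=\lceil n/4\rceil\ge p$ coefficients of modulus at least $c_0/\sqrt2$. Expand its moment of order $2p$ and keep only the products of $p$ distinct squares:

$$M_k^{2p}\ge\binom{n'}p\frac{(2p)!}{2^p}\Big(\frac{c_0^2}2\Big)^p\ge\Big(\frac{c_0^2n'p}{e^2}\Big)^p .$$

Thus $M_k\ge c_0\sqrt{np}/6$.

By (7), the norms of $U_k(\boldsymbol\tau)$ in $L^{4p-2}$, $L^{4p}$ and $L^{8p-4}$ are at most $\sqrt2$, $\sqrt3$ and $2$, respectively. In particular, $\|H_k\|\le2^p\le\sqrt N$. Apply (10) to $|U_k|^{2p}$ and $|U_k|^{4p-2}$, recalling that $4^p\le N/s$. This gives $\mathbb E|U_k(\boldsymbol\sigma)|^{2p}\le2$ and $\mathbb E|U_k(\boldsymbol\sigma)|^{4p-2}\le4^p$. Consequently,

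$$\mathbb E|H_k(\boldsymbol\sigma)|\le2,\qquad\mathbb E|H_k(\boldsymbol\sigma)|^2\le N/s. \tag{12}$$

Next, apply (11) to $H_k$ and sum over $j$ with the weights $A_{jk}^*$. Since $\mathbb E[W_k(\boldsymbol\tau)H_k(\boldsymbol\tau)]=M_k$, we obtain, for $N_0$ large enough,

$$\mathbb E\big[|Y_k||H_k(\boldsymbol\sigma)|\big]\ge M_k-2N^{-5/2}\ge c_0\sqrt{np}/12. \tag{13}$$

**Step 5: conclusion.** In every realization, the $2s$ largest entries of $\boldsymbol Y$ have $\ell_2$ norm at most $\Lambda$. Each other entry has modulus at most $\Lambda/\sqrt{2s}$. Therefore

$$\sum_k|Y_k||H_k(\boldsymbol\sigma)|\le\Lambda\Big(\sum_k|H_k(\boldsymbol\sigma)|^2\Big)^{1/2}+\frac\Lambda{\sqrt{2s}}\sum_k|H_k(\boldsymbol\sigma)| .$$

Taking expectations and using (12) and (13) gives $Nc_0\sqrt{np}/12\le3\Lambda N/\sqrt s$, that is,

$$\Lambda\ge c_0\sqrt{snp}/36 .$$

Since $p\ge c\min\{n,L\}$, this proves (b). □

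## Appendix D: Proof of Theorem 4

Parseval's identity gives $\bar D\le(N/m)\max_j\sup_w|h_j(w)|$.

*(a)* For $\nu=1/(4G)$, the dither has the form (2) with $\psi_j=\chi+2\pi\alpha j$. The bound $|h_j|\le1$ of Prop. 1 holds for all offsets.

*(b)* By (1), for $w\neq0$ we have $|h_j(w)|=|\sum_\ell\omega(t+4\nu\ell)-G|$ for some real $t$. The function $\omega$ has bounded variation over a period and mean one. The Koksma and Erdős–Turán inequalities [23] give, for every $t$,

$$\Big|\sum_{\ell<G}\omega(t+4\nu\ell)-G\Big|\le C+C\sum_{q=1}^G\frac1q\Big|\sum_{\ell<G}e^{8\pi\mathrm iq\nu\ell}\Big| .$$

The mean of each inner modulus over $\nu$ is the $L^1$ norm of a Dirichlet kernel, which is at most $C\log(2G)$. Summing over $q$ proves (b).

*(c)* Take $\boldsymbol x=e^{\mathrm i\theta}\boldsymbol\delta_0$. For $q\ge1$, (3) shows that the Fourier coefficient of index $4q+1$ of $\theta\mapsto(\boldsymbol F^H\boldsymbol h(\boldsymbol x))_k$ has modulus

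$$\frac1{4q+1}\,\Big|\sum_{\ell<G}e^{8\pi\mathrm iq\nu\ell}\Big|\;\Big|\sum_{j<N}e^{2\pi\mathrm ij(4q\alpha+k/N)}\Big| .$$

By Dirichlet's approximation theorem, some $q\in[4G]$ puts $4q\nu$ within $1/(4G)$ of an integer. The terms of the first sum then lie in an arc of length $\pi/2$, so its modulus is at least $G/\sqrt2$.

Choose $k$ so that $4q\alpha+k/N$ is within $1/(2N)$ of an integer. The second sum then has modulus at least $2N/\pi$. A Fourier coefficient is bounded by the supremum of its function, and $4q+1\le17G$. Hence $mD\ge\sqrt2N/(17\pi)\ge N/38$. □

## Appendix E: Proof of Proposition 1

We write $G,\beta,P,h$ for $G_j,\beta_j,P_j,h_j$. Let $l_1,\dots,l_{4G}\in[0,\pi/2]$ be the lengths of the arcs between consecutive thresholds, with length zero when thresholds coincide. Their mean is $2\beta$.

Let $\Pi$ be the orthogonal projection onto functions constant on these arcs. The function $(1-\cos l)/l=\int_0^1\sin(lv)\,\mathrm dv$ is concave on $[0,\pi/2]$. Therefore

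$$\|\Pi e^{\mathrm i\theta}\|_{L^2}^2=\frac1\pi\sum_i\frac{1-\cos l_i}{l_i}\le\frac{\sin^2\beta}{\beta^2}.$$

By (3), $G=\langle P,e^{\mathrm i\theta}\rangle=\langle P,\Pi e^{\mathrm i\theta}\rangle$, so $\|P\|_{L^2}\ge G\beta/\sin\beta$. Since $\|h\|_{L^2}^2=\|P\|_{L^2}^2-G^2$, the first inequality follows. The second follows from $\sin^{-2}\beta-\beta^{-2}\ge1/3$ and $G\beta=\pi/4$.

For the dither (2), put $t=2(\theta+\psi_j)/\pi$. The numbers $\{t+\ell/G\}$ are a permutation of the numbers $(\{Gt\}+\ell)/G$, $0\le\ell<G$. Summing (1) as a geometric series gives

$$P(\theta)=Ge^{\mathrm i\theta}\,\frac\beta{\sin\beta}\,e^{\mathrm i\beta(1-2\{Gt\})}.$$

Thus $|P|=G\beta/\sin\beta$, which gives the equality case. Using $0\le1-\beta\cot\beta\le\beta^2/2$, we also obtain

$$|h|\le G\sqrt{\beta^2+(1-\beta\cot\beta)^2}\le\tfrac\pi4\sqrt{1+\beta^2/4}<1 .$$

Finally, each $\xi_{j\ell}$ is uniform on the circle and $\omega$ has mean one, so $\mathbb E_{\psi_j}h(w)=0$ for $w\ne0$. For $w=0$, we have $h(w)=0$. □

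## References

[1] T. Feuillen, L. Vandendorpe, and L. Jacques, "A novel multiplicative phase dithering scheme for 1-bit compressive radar," *IEEE J. Sel. Topics Signal Process.*, 2025. DOI: 10.1109/JSTSP.2025.3606387.

[2] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," *Inf. Inference*, vol. 9, no. 3, pp. 543–586, 2020.

[3] P. Abdalla, R. Balan, and J. Chen, "Uniform recovery of structured signals from nonlinear observations: Improved error rates," arXiv:2604.20075, 2026.

[4] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, pp. 2082–2102, 2013.

[5] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951, 2024.

[6] T. Huynh and R. Saab, "Fast binary embeddings, and quantized compressed sensing with structured matrices," arXiv:1801.08639, 2018.

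[7] L. Jacques and T. Feuillen, "The importance of phase in complex compressive sensing," *IEEE Trans. Inf. Theory*, 2021. DOI: 10.1109/TIT.2021.3073566.

[8] J. Chen, M. K. Ng, and J. Scarlett, "Robust instance optimal phase-only compressed sensing," arXiv:2408.06275, version of April 2026.

[9] Z. Cvetković and I. Daubechies, "Single-bit oversampled A/D conversion with exponential accuracy in the bit-rate," in *Proc. Data Compression Conf.*, 2000.

[10] A. Kumar, P. Ishwar, and K. Ramchandran, "High-resolution distributed sampling of bandlimited fields with low-precision sensors," arXiv:0707.1063, 2007.

[11] J. Singh and U. Madhow, "On block noncoherent communication with low-precision phase quantization at the receiver," in *Proc. IEEE ISIT*, 2009.

[12] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, "Correlated quantization for distributed mean estimation and optimization," in *Proc. ICML*, 2022.

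[13] D. Bilyk and M. T. Lacey, "One bit sensing, discrepancy, and Stolarsky principle," arXiv:1511.08452, 2015.

[14] B. Zhao, L. Huang, and W. Bao, "One-bit SAR imaging based on single-frequency thresholds," *IEEE Trans. Geosci. Remote Sens.*, vol. 57, 2019.

[15] B. Jin, J. Zhu, Q. Wu, Y. Zhang, and Z. Xu, "One-bit LFMCW radar: Spectrum analysis and target detection," arXiv:1905.09440, 2019.

[16] J. Shen and P. Li, "A tight bound of hard thresholding," *J. Mach. Learn. Res.*, vol. 18, no. 208, pp. 1–42, 2018.

[17] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," *Sci. China Math.*, vol. 66, 2023.

[18] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, pp. 899–929, 1978.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] K. F. Roth, "On irregularities of distribution," *Mathematika*, vol. 1, pp. 73–79, 1954.

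[21] G. Halász, "On Roth's method in the theory of irregularities of point distributions," in *Recent Progress in Analytic Number Theory*, vol. 2. Academic Press, 1981.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 9–11.

[23] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974, ch. 2.
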